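# Transferring Negative Regret: Solving a Family of Games Faster than Solving Its Members

Claude

*Autonomous unpublished manuscript*

## Abstract

Computing an $\epsilon$-equilibrium of a zero-sum matrix game takes $\tilde\Theta(\epsilon^{-2/3})$ evaluations of the players' regrets. We prove that games with related payoffs can be solved together at a polynomially smaller cost per game. If $K$ games lie in a linear family of constant dimension and their payoffs differ by at most $r\ge\epsilon^{2/3}$, then $\tilde O(Kr^{2/3}\epsilon^{-8/9}+\epsilon^{-2/3}/r)$ evaluations solve all of them. The regret transfer theorem of Brown and Sandholm guarantees a substantial saving only for payoff changes of order $\epsilon$. Ours gives a saving for changes of up to nearly $\epsilon^{1/3}$, measured against an optimal solver, with no assumption on the equilibria.

We then consider games that depend smoothly on $N$ parameters. We compute an $\epsilon$-equilibrium for every parameter vector, and hence a globally $\epsilon$-optimal vector, with $\tilde O(\epsilon^{-N-\alpha_N})$ evaluations. Here $\alpha_1=7/12$, $\alpha_2=16/33$, and $\alpha_N=4/9$ for $N\ge3$. Earlier results give $2/3$ in place of $\alpha_N$. We also prove a lower bound of $\tilde\Omega(\epsilon^{-N})$. The algorithms are randomized, and the bounds count evaluations, not the computation between them.

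## Introduction

Suppose that a designer can adjust a few numbers, such as bet sizes, on which the payoffs of a game depend. To compare two settings, the designer must know how each would be played. This raises the question of how much of the work of solving one setting can be reused in the others.

We study two-player zero-sum games in normal form. We write $\Delta_n$ for the probability simplex and assume $n\ge2$.

- A game is a matrix $A\in[-1,1]^{n\times n}$ of payoffs to the row player. A profile $(\sigma_1,\sigma_2)\in\Delta_n^2$ is an *$\epsilon$-equilibrium* if $\max_i(A\sigma_2)_i-\min_k(A^\top\sigma_1)_k\le\epsilon$.
- A *query* names one game and one profile, and returns $A\sigma_2$ and $A^\top\sigma_1$. This is the information used by one iteration of regret matching.
- A family of games has *dimension $D$* if its members are known linear combinations of $D$ unknown matrices. Payoffs that are affine in $N$ parameters give $D=N+1$.

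It is convenient to merge the two players by von Neumann's symmetrization (Brown and von Neumann 1950). Let $d=n^2$, call a pair $a=(i,k)$ an *action*, and define the skew-symmetric $d\times d$ matrix

$$J_{(i,k),(i',k')}=\tfrac12\,(A_{ik'}-A_{i'k}).$$

If $z\in\Delta_d$ has marginals $\sigma_1$ and $\sigma_2$, then $(Jz)_{(i,k)}$ is the average of the row player's regret for $i$ and the column player's regret for $k$. We call $Jz$ the *regret vector* and put

$$R(z)=\max_a\,(Jz)_a.$$

The marginals of $z$ form a $2R(z)$-equilibrium, and $\min_zR(z)=0$.

Regret matching acts only on positive regrets. We will also use the negative ones. If $R(z),R(z')\le r$, then $|(Jz')_a|\le2r-(Jz')_a$, so skew-symmetry gives

$$\sum_a z_a\,|(Jz')_a|\le 2r+z'^\top Jz\le3r. \tag{1}$$

Thus the regrets of one near-equilibrium are, on average, close to zero on the actions that another one plays.

### Contributions and Outline

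Brown and Sandholm (2014) introduced regret transfer. They store regrets as functions of the parameters and discount them when the parameters move. For a fixed number of actions, their Proposition 1 retains a fraction of order $\min\{1,\epsilon^2/r^2\}$ of the iterations when the accuracy is $\epsilon$ and the regrets move by $r$. Later warm starts have guarantees that depend on the quality of a given strategy (Brown and Sandholm 2016) or on how far the equilibria move (Harris et al. 2023; Anagnostides et al. 2023). Games with close payoffs, however, can have equilibria with disjoint supports.

Meanwhile, solving from scratch has become cheaper. Karmarkar, O'Carroll, and Sidford (2026) need only $\tilde O(\epsilon^{-2/3})$ queries. This is optimal up to logarithms for deterministic algorithms (Kornowski and Shamir 2025), and a preprint of Wu and Fang (2026) extends the lower bound to randomized ones.

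The next section proves that transfer brings the cost per game polynomially below this optimal single-game cost (Theorem 1). We know of no earlier result that obtains such a saving from relations among the payoffs alone.

The section after it treats parameter optimization. Theorem 2 of Brown and Sandholm (2014) asserts convergence to a local optimum and gives no rate of convergence. We find a global optimum with an explicit query bound, together with equilibria at all other parameters (Theorem 2). The best earlier bound that we know for either task is $\tilde O(\epsilon^{-N-2/3})$, from running the optimal solver on a grid. We improve its exponent for every $N$ and prove a lower bound (Theorem 3). The proofs are in the appendix.

## Regret Transfer: Letting Nearby Games Share Their Queries

Let $J_1,\dots,J_K$ come from a family of dimension $D$, and suppose that any two of them differ by at most $r$ in every entry. The idea is to add the strategies of many games with random signs and to query the sum. Each game then sees its own regret vector plus noise made of the other games' regret vectors. By (1), the noise is small on the relevant actions once all strategies are near equilibrium.

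The difficulty is to keep the noise small while the strategies are still being learned. We first solve a few randomly chosen games and transfer from them the typical size of each action's regret. We then query posterior means of the unknown solutions. These are martingales, which limits how much they and their regrets can move.

Put $\Gamma=dKD/\epsilon$. The notation $\tilde O$ hides powers of $\log\Gamma$. "With high probability" means with failure probability at most $\Gamma^{-C}$, for a constant $C$ as large as we wish.

A *joint product* returns $J_1p,\dots,J_Kp$ for a vector $p\in\mathbb R^d$. It costs at most $2D$ queries. Indeed, choose at most $D$ games whose coefficient vectors form a basis of maximum volume. By Cramer's rule, every game is a combination of these with coefficients in $[-1,1]$ (Awerbuch and Kleinberg 2008). Query them on the normalized positive and negative parts of $p$.

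We round queries and answers to finite grids. The grids are fine enough that products with vectors of norm $\mathrm{poly}(\Gamma)$ have error at most $\tau$ in each coordinate, where $\tau$ is a sufficiently small inverse power of $\Gamma$. Rounding lets us use the following form of Yao's (1977) principle.

**Lemma 1.** *Fix a class of instances, a query budget, a finite set of outputs, and a loss that takes finitely many values. Suppose that for every finitely supported prior, some algorithm within the budget has expected loss at most $\beta$. Then one randomized algorithm within the budget has expected loss at most $\beta$ on every instance.*

The approach of bounding Bayesian regret by information gain is due to Russo and Van Roy (2016). Bubeck et al. (2015) combined it with the minimax theorem to obtain worst-case bounds.

### Local Games

We approach an equilibrium through balls of shrinking radius in the distance $\mathrm{dist}(z,z')=\frac12\|z-z'\|_1$. Given a center $c\in\Delta_d$ and a radius $\delta\in(0,1]$, let

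$$Y=\{y=(y^+,y^-)\in\Delta_d^2:\ \delta y^-\le c\},\qquad z(y)=c+\delta(y^+-y^-).$$

Let $H$ denote entropy, summed over blocks. The *local game* with regularization $\mu>0$ is

$$\min_{y\in Y}\ \max_{u\in\Delta_d}\ \ u^\top Jz(y)+\mu H(u)-\mu H(y).$$

It has a unique saddle point $\xi^*=(u^*,y^*)\in\mathbb R^{3d}$. We write $z^*=z(y^*)$ and define

$$F(u,y)=\big(Jz(y),\ \delta Ju,\ -\delta Ju\big).$$

The map $F$ is affine. Its linear part $G$ is skew-symmetric and has entries in $[-\delta,\delta]$.

**Lemma 2.** *The set $z(Y)$ is the ball $\{z\in\Delta_d:\mathrm{dist}(z,c)\le\delta\}$. Moreover:*

*(a) $R(z^*)\le R(z)+3\mu\log d$ for every $z$ in the ball.*

*(b) $R(u^*)\le(R(c)+3\mu\log d)/\delta$.*

*(c) $\langle F(q),\xi^*-q\rangle\ge\mu\,(H(q)-H(\xi^*))$ for every $q\in\Delta_d\times Y$.*

### Learning from Noisy Regrets

Draw the instance from a finitely supported prior, and let $\mathcal F_t$ be the algorithm's information at step $t$. Write $\mathbb E_t$ for expectation given $\mathcal F_t$, and define

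$$q_t=\mathbb E_t\,\xi^*,\qquad s_t=q_t-q_{t-1},\qquad I_t=H(q_t)-\mathbb E_tH(\xi^*)=\mathbb E_t\,\mathrm{KL}(\xi^*\|q_t).$$

The process $I_t$ is a nonnegative supermartingale. Pinsker's inequality gives

$$\mathbb E_t\|\xi^*-q_t\|_1\le\sqrt{6I_t}. \tag{2}$$

For each coordinate $\alpha\in[3d]$, let $w_t(\alpha)=\max\{\Gamma^{-2},q_0(\alpha),\dots,q_t(\alpha)\}$. Call a fixed vector $\omega\in[1,\Gamma]^{3d}$ *admissible* if $\omega\cdot\xi^*\le100$ on the support of the prior. Put

$$I^\omega=\mathbb E\sum_\alpha\omega(\alpha)\,\xi^*(\alpha)\log\frac{\xi^*(\alpha)}{q_0(\alpha)}.$$

Each coordinate contributes a nonnegative amount, so $I^\omega\ge\mathbb EI_0$.

**Lemma 3.** *Let $\omega$ be admissible.*

*(a) $\mathbb E\sum_{t\ge1}\sum_\alpha\omega(\alpha)s_t(\alpha)^2/w_t(\alpha)\le2I^\omega=O(\log\Gamma)$.*

*(b) $\omega\cdot w_\infty=O(\log^2\Gamma)$ with high probability, and $\mathbb E(\omega\cdot w_\infty)^2=O(\log^4\Gamma)$.*

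The next lemma says how much noise the optimal rate can tolerate. Its proof predicts each regret vector from the previous one, as in optimistic learning (Rakhlin and Sridharan 2013). It corrects the prediction with a model of the matrix learned in a weighted Frobenius norm, an idea of Karmarkar, O'Carroll, and Sidford (2026).

**Lemma 4.** *Suppose that at steps $t=0,\dots,T$ the algorithm observes an $\mathcal F_{t+1}$-measurable vector $g_t=F(q_t)+\zeta_t$. Let $\omega$ be admissible, let $\bar I\ge I^\omega$ be positive, and let $\gamma\in(0,1)$. Assume that*

$$\big\|\mathbb E[\zeta_t\mid\mathcal F_t,\text{instance}]\big\|_\infty\le\gamma^2\mu\bar I,\qquad 
V:=\mathbb E\sum_{t=0}^T\sum_\alpha\frac{w_{t+2}(\alpha)\,\zeta_t(\alpha)^2}{\omega(\alpha)}\le\gamma^4\mu^2T^2\bar I,$$

*and that $T\ge C\gamma^{-2}(\delta/\mu)^{2/3}\log^2\Gamma$ for a large absolute constant $C$. Then $\mathbb E\sqrt{I_T}\le7\sqrt{\gamma\bar I}$.*

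Without noise, this recovers the known single-game rate in the local form that we need.

**Corollary 1.** *Let $\Gamma^{-O(1)}\le\mu\le\delta$. With high probability, $\tilde O((\delta/\mu)^{2/3})$ queries find the saddle point of one local game to any prescribed inverse polynomial accuracy in $\ell_1$.*

### Sharing Queries

Now give each of the $K$ games its own center $c_j$, with a common $\delta$ and $\mu$. Let $x^*$ be the list of the $2K$ distributions $z_j^*$ and $u_j^*$. Suppose that we hold a *scale* $\rho(a)\in[1,3/r]$ for each action. For a list $x$ of $2K$ vectors, define

$$\|x\|=\frac1{2K}\sum_i\|x_i\|_1,\qquad \psi_a(x)=\frac1{2K\rho(a)}\sum_i|(J_1x_i)_a|.$$

Each $\psi_a$ is a seminorm, and $\psi_a(x)\le\|x\|$. Let $\omega$ equal $1+\rho$ on the $u$ block and $1+\delta\rho$ on each $y$ block. We call the scales *valid* if

$$\psi_a(x^*)\le2r\ \text{ for all }a,\qquad \omega\cdot\xi_j^*\le100\ \text{ for all }j. \tag{3}$$

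These scales are what we will transfer from the solved games.

Algorithm 1 assumes a known prior on instances satisfying (3). It writes $\bar x$ for the posterior mean of $x^*$ given everything seen so far. The quantities $q_{j,t}$ and $w_{j,t}$ are those of the previous subsection for game $j$. We set $\pi_t=0$ for $t<0$, and otherwise

$$\pi_t(a)=\frac1K\sum_j\sum_{\alpha\sim a}\omega(\alpha)\,w_{j,t}(\alpha),$$

where $\alpha\sim a$ ranges over the three coordinates that belong to action $a$.

**Algorithm 1** Solving $K$ local games with shared queries

Let $m=\lfloor\epsilon^{2/9}r^{-2/3}\rfloor$ and $B=\lceil K/m\rceil$. For $t=0,\dots,T$:

1. If $m$ divides $t$, begin a new epoch.
   - Independently for each action $a$, draw a Poisson number of copies of $a$ with mean $r^{-2}(\pi_{t-1}(a)-\pi_{t-1-m}(a))$. Query the corresponding rows of $J_1$.
   - Call *Settle*. Set the anchor $x^\circ\leftarrow\bar x$, and take a joint product with each $x_i^\circ$.
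2. Call *Settle*. Let $\mathcal F_t$ be the information at this moment, and put $h_t=\bar x-x^\circ$.
3. Repeat the following independently an odd number $\Theta(\log\Gamma)$ of times. Give each $i\in[2K]$ an independent uniform bucket in $[B]$ and an independent uniform sign. For each bucket, take a joint product with the signed sum of its vectors $h_{t,i}$.
4. For each $i$, belonging to game $j$, multiply the $J_j$-product of its bucket by its sign. Take the coordinatewise median over the repetitions and add $J_jx_i^\circ$. These estimates of $J_j(x_i^\circ+h_{t,i})$ give an estimate $g_{j,t}$ of $F_j(q_{j,t})$.

*Settle* repeats the following round until a round changes $\bar x$ by at most $r$ in $\|\cdot\|$. Estimate every $\psi_a(\bar x)$ from $O(\log\Gamma)$ products $J_1\sum_i\chi_i\bar x_i$, where the $\chi_i$ are independent standard Cauchy variables. Then query the row of $J_1$ with the largest estimate.

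Steps 3 and 4 are CountSketch (Charikar, Chen, and Farach-Colton 2002), whose symmetric errors were also exploited by Minton and Price (2014). The Cauchy estimate is due to Indyk (2006). Anchors are a standard device of variance reduction (Carmon et al. 2019).

**Proposition 1.** *Let $\epsilon^{2/3}\le r\le\epsilon^{1/3}$, and let $\epsilon/\mu$ and $1/\beta$ lie between $1$ and $\mathrm{polylog}\,\Gamma$. Given valid scales, a randomized algorithm uses $\tilde O(Kr^{2/3}\epsilon^{-8/9}+r^{-2})$ joint products and returns feasible points $\hat\xi_j$. The expected fraction of games with $\|\hat\xi_j-\xi_j^*\|_1>1/2$ is at most $\beta$.*

The value of $m$ comes from the following balance. When about $m$ games share each query, the noise energy $V$ is $\tilde O(m^3r^2)$ on average. Lemma 4 tolerates about $\epsilon^{2/3}$.

Proposition 1 halves the radius for most games. Applying it repeatedly, with fresh scales each time, gives our transfer theorem.

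**Theorem 1.** *Consider $K$ zero-sum games from a family of dimension $D$, any two of which differ by at most $r$ in every payoff, where $\epsilon^{2/3}\le r\le1$. There is a randomized algorithm that, with high probability, finds an $\epsilon$-equilibrium of every one of them using*

$$\tilde O\Big(D\big(K\,r^{2/3}\epsilon^{-8/9}+\epsilon^{-2/3}/r\big)\Big) \tag{4}$$

*queries.*

For constant $D$, the ratio of (4) to the cost $K\epsilon^{-2/3}$ of separate solves is $\tilde O\big((r/\epsilon^{1/3})^{2/3}+1/(Kr)\big)$. At $r=\epsilon^{2/3}$ and for large $K$, the cost per game is $\tilde O(\epsilon^{-4/9})$.

## Parameter Optimization

Let the game $A(\theta)$ depend on $\theta\in[0,1]^N$, where $N$ is fixed, and let $v(\theta)$ be its value. Other boxes and other bounds on the payoffs are handled by rescaling. We cover the box with a grid of mesh proportional to $\epsilon$, group the grid points into cells of side proportional to $r$, and apply Theorem 1 in each cell. Larger cells spread the second term of (4) over more games, but they increase the first term.

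**Theorem 2.** *Assume one of the following.*

*(i) The family has dimension $D=O(1)$, and its payoffs are 1-Lipschitz in $\|\theta\|_\infty$.*

*(ii) The payoffs are arbitrary unknown $C^3$ functions whose partial derivatives of order at most three are bounded by 1.*

*Then there is a randomized algorithm that makes $\tilde O(\epsilon^{-N-\alpha_N})$ queries, where*

$$\alpha_1=\tfrac7{12},\qquad\alpha_2=\tfrac{16}{33},\qquad\alpha_N=\tfrac49\quad(N\ge3).$$

*With probability at least $1-\epsilon$, it returns a table that gives, for every $\theta$, an $\epsilon$-equilibrium of $A(\theta)$ and the value $v(\theta)$ to within $\epsilon/2$. In particular, it returns $\hat\theta$ with $v(\hat\theta)\ge\max_\theta v(\theta)-\epsilon$, together with an $\epsilon$-equilibrium at $\hat\theta$.*

The dependence on the number of actions is polylogarithmic. The exponents of $1/\epsilon$ compare as follows.

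| Method | $N=1$ | $N=2$ | $N\ge3$ |
|---|---|---|---|
| Regret matching at each grid point | $3$ | $4$ | $N+2$ |
| Optimal solver at each grid point | $5/3$ | $8/3$ | $N+2/3$ |
| Theorem 2 | $19/12$ | $82/33$ | $N+4/9$ |

The factor $\epsilon^{-N}$ is unavoidable, even if the payoffs are affine and only the best parameter is wanted.

**Theorem 3.** *Fix $N$, and let $\epsilon$ be sufficiently small. Suppose that an algorithm finds an $\epsilon$-optimal parameter with probability at least $2/3$ on every affine family satisfying (i) and (ii). Then, for some $n=\Theta(\epsilon^{-N})$, it needs $\Omega(\epsilon^{-N}/\log(1/\epsilon))$ queries in the worst case.*

## Conclusions

Related games can be solved together with polynomially fewer queries per game than an optimal solver needs for one game. The saving comes from the small regrets that near-equilibria have on each other's actions, which let many games share a query. It improves the complexity of global parameter optimization for every number of parameters.

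The results have three limits. First, they bound queries. The algorithms come from the minimax theorem, and we do not know how to implement them in polynomial time. Second, they concern two-player zero-sum games in normal form, with smooth or finite-dimensional dependence on the parameters. The discounting method of Brown and Sandholm (2014) also applies to general-sum and extensive-form games, and their optimization theorem is stated for all Lipschitz payoffs. Third, a factor of $\epsilon^{-\alpha_N}$ separates Theorems 2 and 3.

## Appendix: Proofs

Whenever we use a high-probability bound inside an expectation, the quantity involved is always at most $\mathrm{poly}(\Gamma)$. The failure event then contributes an arbitrarily small inverse polynomial, which we omit.

### Proof of Lemma 1

Queries, answers, and outputs range over finite sets, so there are finitely many deterministic decision trees within the budget. Identify two instances if every tree has the same loss on both. Finitely many instances remain, and the minimax theorem for finite games applies. ∎

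### Proof of Lemma 2

Clearly $z(Y)$ lies in the ball. Conversely, if $z$ is in the ball, then $(c-z)_+\le c$ has mass at most $\delta$. Choose $y^-\in\Delta_d$ with $(c-z)_+\le\delta y^-\le c$, and put $y^+=y^-+(z-c)/\delta$. Then $y\in Y$ and $z(y)=z$.

Optimality of $u^*$ gives $R(z^*)\le u^{*\top}Jz^*+\mu\log d$. Optimality of $y^*$ then gives

$$0\le R(z^*)\le u^{*\top}Jz+3\mu\log d$$

for every $z$ in the ball. This proves (a). Taking $z=(1-\delta)c+\delta e_a$ and using $u^{*\top}Je_a=-(Ju^*)_a$ proves (b).

The two optimality conditions say that $\xi^*$ maximizes $\langle F(\xi^*),\xi\rangle+\mu H(\xi)$ over $\Delta_d\times Y$. Since $G$ is skew-symmetric, $\langle F(q),\xi^*-q\rangle=\langle F(\xi^*),\xi^*-q\rangle$. This proves (c). ∎

### Proof of Lemma 3

(a) For $p,p'\ge0$ we have

$$p'\log(p'/p)-p'+p\ \ge\ \frac{(p'-p)^2}{2\max\{p,p'\}}.$$

Apply this with $p=q_{t-1}(\alpha)$ and $p'=q_t(\alpha)$. The expectations of the left sides telescope. By Jensen's inequality, their sum is at most $\mathbb E[\xi^*(\alpha)\log(\xi^*(\alpha)/q_0(\alpha))]$. Multiplying by $\omega(\alpha)$ and summing gives the first inequality.

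Next, $I^\omega\le\mathbb E\sum_\alpha\omega(\alpha)q_0(\alpha)\log(1/q_0(\alpha))$. Coordinates with $q_0(\alpha)\ge\Gamma^{-2}$ contribute at most $200\log\Gamma$. The others contribute at most $3d\cdot\Gamma\cdot2\Gamma^{-2}\log\Gamma\le6\log\Gamma$.

(b) Condition on the past at any stopping time $t$. By Doob's maximal inequality, $q(\alpha)$ later reaches level $p$ with probability at most $q_t(\alpha)/p$. Integrating over $p\in[\Gamma^{-2},1]$ gives

$$\mathbb E_t[\omega\cdot(w_\infty-w_t)]\le200\log\Gamma.$$

One step increases $\omega\cdot w$ by at most 100, and $\omega\cdot w_0\le103$. By Markov's inequality, each further increase of $400\log\Gamma+100$ has conditional probability at most $1/2$. Both claims follow from this geometric tail. ∎

### Proof of Lemma 4

Put $\lambda=4\bar I/(\gamma T)$. Call a step $t\in[T]$ *short* if $\sum_\alpha s_t(\alpha)^2/w_t(\alpha)\le\lambda$. This event is in $\mathcal F_t$. By Lemma 3(a), the expected number of other steps is at most $\gamma T/2$. Hence at least $T/2$ steps are short, except with probability $\gamma$.

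*Predicting the regrets.* Starting from $M_1=0$, we define $\mathcal F_t$-measurable matrices $M_t$ with entries in $[-\delta,\delta]$. Let $\eta_t=\zeta_t-\zeta_{t-1}$ and

$$e_t=g_t-g_{t-1}-M_ts_t=(G-M_t)s_t+\eta_t.$$

On a short step, add $e_t(\alpha)s_t(\alpha')/(\lambda w_t(\alpha'))$ to entry $(\alpha,\alpha')$ and clip the result to $[-\delta,\delta]$. On other steps, leave the matrix unchanged.

Let $X_t=G-M_t$. Clipping cannot increase the absolute value of an entry of $X_{t+1}$. Expanding the square therefore gives, on a short step,

$$\sum_{\alpha'}w_t(\alpha')\big(X_t(\alpha,\alpha')^2-X_{t+1}(\alpha,\alpha')^2\big)\ge\frac{e_t(\alpha)^2-2e_t(\alpha)\eta_t(\alpha)}\lambda\ge\frac{e_t(\alpha)^2-4\eta_t(\alpha)^2}{2\lambda}.$$

Multiply by $w_{t+1}(\alpha)/\omega(\alpha)$ and sum over $\alpha$ and $t$. The weights $w_{t+1}(\alpha)w_t(\alpha')/\omega(\alpha)$ are nondecreasing in $t$, and $X_t(\alpha,\alpha')^2\le4\delta^2$. Summation by parts bounds the left side by $4\delta^2W^2$, where $W=\|w_\infty\|_1$. Since $\eta_t^2\le2\zeta_t^2+2\zeta_{t-1}^2$, we obtain

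$$\mathbb E\sum_{t\text{ short}}\sum_\alpha\frac{w_{t+1}(\alpha)e_t(\alpha)^2}{\omega(\alpha)}\le8\lambda\delta^2\,\mathbb EW^2+16V. \tag{5}$$

*Relating prediction error to information.* Lemma 2(c), the bias assumption, and $\|\xi^*-q_t\|_1\le6$ give

$$\mu I_t\le\mathbb E_t\langle g_t,\xi^*-q_t\rangle+6\gamma^2\mu\bar I=\mathbb E_t\langle e_t,s_{t+1}\rangle+6\gamma^2\mu\bar I.$$

The equality holds because $g_t-e_t$ is $\mathcal F_t$-measurable and $e_t$ is $\mathcal F_{t+1}$-measurable. Sum over short steps, and apply Cauchy–Schwarz with Lemma 3(a) and (5):

$$\mu\,\mathbb E\sum_{t\text{ short}}I_t\le8\bar I\delta\sqrt{\frac{\mathbb EW^2}{\gamma T}}+\sqrt{32\bar IV}+6\gamma^2\mu T\bar I\le13\gamma^2\mu T\bar I.$$

The last inequality uses Lemma 3(b) and the assumptions on $T$ and $V$.

Let $\mathcal E$ be the event that $I_t>\gamma\bar I$ for all $t\le T$. The left side above is at least $\mu\gamma\bar I(T/2)(\Pr[\mathcal E]-\gamma)$, so $\Pr[\mathcal E]\le27\gamma$. By Cauchy–Schwarz and $\mathbb EI_T\le\bar I$, the event $\mathcal E$ contributes at most $\sqrt{27\gamma\bar I}$ to $\mathbb E\sqrt{I_T}$. Its complement contributes at most $\sqrt{\gamma\bar I}$, by optional stopping for the supermartingale $\sqrt{I_t}$. ∎

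### Proof of Corollary 1

Fix a prior and query $F(q_t)$ directly, so that the only noise is rounding. Apply Lemma 4 with $\omega\equiv1$, $\gamma=1/200$, and $\bar I=\max\{I_0,\Gamma^{-C'}\}$ for a large constant $C'$. Its noise assumptions hold when $\tau$ is small enough. It gives

$$\mathbb E\sqrt{I_T}\le\tfrac12\big(\sqrt{I_0}+\Gamma^{-C'/2}\big).$$

Repeat this $O(C'\log\Gamma)$ times, each time taking the current posterior as the prior. Then $\mathbb E\sqrt I\le2\Gamma^{-C'/2}$. Output the posterior mean, rounded to a fine finite net of the feasible set. The claim follows from (2), Markov's inequality, and Lemma 1. ∎

### Proof of Proposition 1

Fix a finitely supported prior on instances satisfying (3), and run Algorithm 1 with any $T\le\mathrm{poly}(\Gamma)$. Lemma 3(b) gives $\|\pi_\infty\|_1=\tilde O(1)$, both in expectation and with high probability.

**Step 1: Movement of the posterior means.** For a martingale in $\Delta_k$, the expected sum of squared $\ell_1$ increments is at most $2\log k$. This follows from Pinsker's inequality by telescoping the entropy. Hence, over any sequence of disjoint intervals bounded by stopping times,

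$$\mathbb E\sum\|\text{increment of }\bar x\|^2\le2\log d. \tag{6}$$

Once row $a$ of $J_1$ has been queried, $(J_1\bar x_i)_a$ is within $2\tau$ of the posterior mean of $(J_1x_i^*)_a$. By (3), from then on

$$\psi_a(\bar x)\le2r+2\tau. \tag{7}$$

Also by (3), the vector with entries $(J_1x_i^*)_a/(4Kr\rho(a))$ has $\ell_1$ norm at most one. It is therefore the difference of the two halves of a point of $\Delta_{4K}$. Apply the martingale bound to the posterior means of that point. Conditionally on the past, over disjoint intervals after row $a$ was queried,

$$\mathbb E\sum\psi_a(\text{increment of }\bar x)^2=O(r^2\log\Gamma), \tag{8}$$

provided there are at most $T+1$ intervals, so that rounding is negligible.

For a fixed residue of $t$ modulo $m$, the lists $h_t$ are increments over disjoint intervals. Thus (6) gives

$$\mathbb E\sum_t\|h_t\|^2\le2m\log d. \tag{9}$$

**Step 2: Settling.** Every round of *Settle* except the last one in a call moves $\bar x$ by more than $r$. By (6), the expected total number of rounds is $O(T+r^{-2}\log d)$.

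The variable $(J_1\sum_i\chi_i\bar x_i)_a$ is Cauchy with scale $2K\rho(a)\psi_a(\bar x)$. With high probability, medians of absolute values therefore estimate every $\psi_a(\bar x)$ within a factor of two, up to $O(\tau)$.

Suppose that the last round of a call changes $\bar x$ from $x$ to $x'$ and queries row $a'$. By (7), $\psi_{a'}(x)\le\psi_{a'}(x')+r\le3r+2\tau$. Since $a'$ had the largest estimate, $\psi_a(x)=O(r)$ for every $a$. The same then holds for $x'$. Both the anchor and the current list are settled, so with high probability

$$\psi_a(h_t)=O(r)\quad\text{for all }a\text{ and }t. \tag{10}$$

**Step 3: A covering bound.** Fix the instance. Let $\mathcal H$ be the convex hull of the vectors

$$f_p=\big(|(J_1p)_a|/\rho(a)\big)_{a\in[d]},\qquad\|p\|_1\le1.$$

For each nonzero list $h$, the vector $(\psi_a(h)/\|h\|)_a$ belongs to $\mathcal H\subseteq[0,1]^d$. We claim that for $r/4\le b\le1$, the set $\mathcal H$ has a $b$-net in the supremum norm whose size has logarithm $\tilde O(b^{-2})$.

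We use Maurey's sampling argument (Pisier 1981). By Hoeffding's inequality, a convex combination of vectors of supremum norm at most $b_1$ is within $b_2$ of an average of $O(1+b_1^2b_2^{-2}\log d)$ of them. Applied to the signed columns of $J_1$, this gives $2^{-\ell}$-nets of $\{f_p\}$ with log-size $O(4^\ell\log^2d)$.

Let $\ell_0=\lceil\log_2(2/b)\rceil$. Up to error $b/2$, each $f_p$ is a sum over $\ell=0,\dots,\ell_0$ of differences of successive net points, starting from zero. The differences at level $\ell$ have norm $O(2^{-\ell})$ and belong to a set of log-size $O(4^\ell\log^2d)$. Any convex combination of them is within $b/(2\ell_0+2)$ of an average of $O(1+4^{-\ell}\ell_0^2b^{-2}\log d)$ of them. Summing the resulting log-sizes over the levels gives $O(b^{-2}\ell_0^3\log^3d)$, as claimed.

**Step 4: The sampled rows represent the others.** Let $t^\circ=m\lfloor t/m\rfloor$, and let $\kappa_t(a)$ be the number of copies of $a$ drawn up to step $t$. We claim that with high probability, for all $t$ and all lists $h$,

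$$\sum_a\pi_{t^\circ-1}(a)\psi_a(h)^2\le O(r^2)\sum_a\kappa_t(a)\psi_a(h)^2+\tilde O(r^2)\|h\|^2. \tag{11}$$

This is a bound of the kind proved by Srebro, Sridharan, and Tewari (2010), here for an adaptively chosen sampling measure.

Fix the instance and a set $S$ of actions. Each Poisson mean is determined before its draw, so

$$\exp\big((1-1/e)\,r^{-2}\pi_{t^\circ-1}(S)-\kappa_t(S)\big)$$

is a martingale over epochs with mean one.

For each dyadic $b\in[r,1]$, take the $b/4$-net of Step 3. Apply the maximal inequality and a union bound to the sets $\{a:\tilde f(a)\ge3b/4\}$, where $\tilde f$ ranges over that net. With high probability, for all $t$, all such $b$, and all $f\in\mathcal H$,

$$\pi_{t^\circ-1}\{f\ge b\}\le2r^2\big(\kappa_t\{f\ge b/2\}+\tilde O(b^{-2})\big).$$

Pointwise, we have

$$f^2\le4r^2+4\sum_bb^2\mathbf 1\{f\ge b\},\qquad\sum_bb^2\mathbf 1\{f\ge b/2\}\le6f^2.$$

Together with $\|\pi_\infty\|_1=\tilde O(1)$, these inequalities give (11).

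**Step 5: The weighted movement of the regrets.** We show that

$$\mathbb E\sum_t\sum_a\pi_{t+2}(a)\psi_a(h_t)^2=\tilde O(mr^2). \tag{12}$$

Split $\pi_{t+2}$ into $\pi_{t^\circ-1}$ and the remainder. Each increment of $\pi$ appears in the remainder for at most $m+2$ values of $t$. By (10), the remainders contribute $\tilde O(mr^2)$.

For $\pi_{t^\circ-1}$, use (11). Its last term contributes $\tilde O(mr^2)$ by (9). For its first term, note that each sampled row is queried before the anchor of its epoch is set. By (8), applied to each residue modulo $m$, each copy contributes $O(mr^2\log\Gamma)$ in conditional expectation to $\sum_t\sum_a\kappa_t(a)\psi_a(h_t)^2$. The expected number of copies is $\tilde O(r^{-2})$, which cancels the factor $O(r^2)$ in (11). This proves (12).

**Step 6: The noise.** Condition on $\mathcal F_t$ and the instance, and ignore rounding for the moment. In one repetition, the error in the estimate of $(J_jh_{t,i})_a$ is a randomly signed sum over the other members of the bucket of $i$. It is symmetric about zero, and its expected absolute value is at most

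$$\frac1B\sum_{i'}|(J_jh_{t,i'})_a|\le2m\big(\rho(a)\psi_a(h_t)+r\|h_t\|\big).$$

The median of independent symmetric errors is symmetric, so it has mean zero. By Markov's and Chernoff's inequalities, its absolute value is at most four times this bound with high probability. Rounding changes the final estimate by at most $2\tau$.

Thus $\zeta_{j,t}=g_{j,t}-F_j(q_{j,t})$ has bias at most $2\tau$. Recalling the factor $\delta$ in the $y$ blocks of $F_j$, we get, with high probability and for $\alpha\sim a$,

$$|\zeta_{j,t}(\alpha)|\le8m\,\omega(\alpha)\big(\psi_a(h_t)+r\|h_t\|\big)+2\tau.$$

Let $V_j$ be the noise energy of Lemma 4 for game $j$. The definition of $\pi$, together with (9) and (12), gives

$$\frac1K\sum_jV_j=\tilde O(m^3r^2)=\tilde O(\epsilon^{2/3}). \tag{13}$$

The hidden factor does not depend on $T$.

**Step 7: Choosing $T$.** Take $\bar I=\Theta(\log\Gamma)$ as in Lemma 3(a), and choose $\gamma$ so that $70\sqrt{\gamma\bar I}=\beta/3$. Let $T$ be $\epsilon^{-2/3}$ times a sufficiently large polylogarithm. By (13) and Markov's inequality, Lemma 4 applies to all but a fraction $\beta/3$ of the games. For each game to which it applies, (2) gives

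$$\Pr\big[\|q_{j,T}-\xi_j^*\|_1>1/4\big]\le\beta/3.$$

Output $q_{j,T}$, rounded to a finite $1/4$-net of the feasible set.

Anchors and buckets use $\tilde O(KT/m+T)$ joint products. Sampling and settling use $\tilde O(T+r^{-2})$ in expectation. Since $T=\tilde O(r^{-2})$, the expected total is $\tilde O(Kr^{2/3}\epsilon^{-8/9}+r^{-2})$. Stop the run if it exceeds $3/\beta$ times this bound, which happens with probability at most $\beta/3$. Lemma 1 completes the proof. ∎

### Proof of Theorem 1

It suffices to reach $R_j\le3\epsilon$ in every game and then replace $\epsilon$ by $\epsilon/6$. If $r>\epsilon^{1/3}$, solve each game separately, using Corollary 1 with $\delta=1$ and Lemma 2(a). So assume $r\le\epsilon^{1/3}$.

We describe a pass that certifies at least half of the games in expectation. Repeating it $O(\log\Gamma)$ times on the uncertified games finishes all of them with high probability.

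Let $\delta_k=2^{-k}$, and let $L$ be the least nonnegative integer with $\delta_Lr\le\epsilon$. Put

$$\mu=\frac{\epsilon}{6(L+1)\log d},\qquad\epsilon_k=3k\mu\log d,\qquad\beta=\frac1{4(L+1)}.$$

Then $\epsilon_k\le\epsilon/2\le\delta_kr$ for all $k\le L$.

At stage $k$, every *live* game has a center with $R_j(c_j)\le3\delta_kr$. We enforce this by querying each new center and dropping the game from the pass if the measured value exceeds $2.5\,\delta_kr$. A live game is *good* if some $z\in\Delta_d$ satisfies $\mathrm{dist}(z,c_j)\le\delta_k$ and $R_j(z)\le\epsilon_k$.

To start, apply Corollary 1 to each game with radius 1 and regularization $r/(6\log d)$. With high probability this gives centers with $R_j(c_j)\le r$, so every game is live and good at stage 0. For $k<L$, put $\delta=\delta_k$ and proceed as follows, with the live games renumbered from 1.

*Transferring the scales.* Consider the local games with centers $c_j$, radius $\delta$, and regularization $\mu$. By Lemma 2, each of $c_j$, $z_j^*$, and $u_j^*$ has maximum regret at most $4r$ in $J_j$, and hence at most $5r$ in $J_1$. Let $\nu(a)$ be the average of $|(J_1x_i^*)_a|$ over $i$. By (1),

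$$\nu\cdot c_j,\quad \nu\cdot z_j^*,\quad \nu\cdot u_j^*\ \le\ 15r.$$

Draw $\Theta(r^{-1}\log\Gamma)$ indices $i$ independently and uniformly. Compute these $x_i^*$ by Corollary 1, and query $J_1$ on the results. Let $\hat\nu(a)$ be the empirical average of the absolute regrets for action $a$. By the multiplicative Chernoff bound, with high probability,

$$\nu(a)/2-r\le\hat\nu(a)\le2\nu(a)+r\quad\text{for all }a.$$

Set $\rho=1+\hat\nu/r$. Then $\psi_a(x^*)=\nu(a)/\rho(a)\le2r$. Also, $\rho$ has inner product at most 32 with each of $c_j$, $z_j^*$, and $u_j^*$. Since $\delta y_j^{*-}\le c_j$ and $\delta y_j^{*+}\le z_j^*$, we get $\omega\cdot\xi_j^*\le3+96$. Thus the scales are valid.

*Halving the radius.* Apply Proposition 1, and let $\hat z_j$ be the distribution $z(\hat y_j)$ given by $\hat\xi_j$. For each game, use Corollary 1 on the local game with center $\hat z_j$, radius $\delta/4$, and regularization $\delta r/(12\log d)$. The computed distribution $z(y)$ is the new center $c_j'$.

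Suppose that game $j$ was good and that $\|\hat\xi_j-\xi_j^*\|_1\le1/2$. Then $\mathrm{dist}(\hat z_j,z_j^*)\le\delta/4$, and Lemma 2(a) gives $R_j(z_j^*)\le\epsilon_{k+1}$. Applying Lemma 2(a) to the smaller ball gives, with high probability,

$$R_j(c_j')\le\epsilon_{k+1}+\delta r/2\le2\delta_{k+1}r,\qquad\mathrm{dist}(c_j',z_j^*)\le\delta_{k+1}.$$

So the game is live and good at stage $k+1$.

In expectation, each stage therefore spoils at most a fraction $\beta$ of the games, apart from negligible failure events. At least half are live at stage $L$ in expectation, and their centers are certified to satisfy $R_j(c_j)\le3\epsilon$.

*Cost.* In each stage, the scales cost $\tilde O(\epsilon^{-2/3}/r)$ queries and the new centers cost $\tilde O(Kr^{-2/3})$. Proposition 1 costs $\tilde O(D(Kr^{2/3}\epsilon^{-8/9}+r^{-2}))$. Since $r\ge\epsilon^{2/3}$, we have $r^{-2/3}\le r^{2/3}\epsilon^{-8/9}$ and $r^{-2}\le\epsilon^{-2/3}/r$. There are $O(\log^2\Gamma)$ stages over all passes, which gives (4). ∎

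### Proof of Theorem 2

We may assume that $\epsilon$ is small. Take $r=\epsilon^{11/24}$ for $N=1$, $r=\epsilon^{20/33}$ for $N=2$, and $r=\epsilon^{2/3}$ for $N\ge3$. Choose the mesh of the grid and the side of the cells to be sufficiently small constant multiples of $\epsilon$ and $r$, respectively.

Under (i), apply Theorem 1 with accuracy $\epsilon/20$ in each of the $O(r^{-N})$ cells. Then query each returned profile to read its payoff. The total cost is

$$\tilde O\big(\epsilon^{-N}r^{2/3}\epsilon^{-8/9}+r^{-N-1}\epsilon^{-2/3}\big).$$

For $N=1$, both terms equal $\epsilon^{-19/12}$. For $N=2$, both equal $\epsilon^{-82/33}$. For $N\ge3$, their exponents are $N+4/9$ and $(2N+4)/3$, and the first is larger.

Changing all payoffs by at most $b$ changes the value by at most $b$ and the equilibrium gap of a profile by at most $2b$. The nearest grid point therefore supplies the required profile and value for each $\theta$. The grid point with the largest estimated value serves as $\hat\theta$. A union bound over the cells gives the stated probability.

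Under (ii), replace $A(\theta)$ on each cell by its tensor-product quadratic interpolant at $3^N$ equally spaced nodes. The interpolants on a cell form a family of dimension $3^N$, and one query to that family costs $3^N$ actual queries. The interpolation error is $O(r^3)=O(\epsilon^{11/8})=o(\epsilon)$. Halve the interpolated payoffs so that they lie in $[-1,1]$, and argue as under (i). ∎

### Proof of Theorem 3

Choose $n=\Theta(\epsilon^{-N})$ points $\theta_1,\dots,\theta_n$ in the box at pairwise Euclidean distance at least $16\sqrt N\epsilon$. Define $P_{ii}=0$ and, for $i\ne j$,

$$P_{ij}(\theta)=\frac1{2\sqrt N}\Big\langle\theta-\frac{\theta_i+\theta_j}2,\ \frac{\theta_i-\theta_j}{\|\theta_i-\theta_j\|_2}\Big\rangle.$$

Let $Z$ have independent centered Gaussian entries with standard deviation $\varsigma=\Theta(\epsilon/\sqrt{\log n})$. Choose the constant so that all entries lie in $[-\epsilon,\epsilon]$ with probability at least $0.99$. For a uniformly random $k\in[n]$, put

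$$A(\theta)=P(\theta)+Z+4\epsilon\,e_ke_k^\top.$$

When the entries of $Z$ lie in $[-\epsilon,\epsilon]$, this family satisfies (i) and (ii), and row $k$ shows that $v(\theta_k)\ge3\epsilon$. If some $\theta_j$ with $j\ne k$ is a nearest point to $\theta$, then column $j$ shows that $v(\theta)\le\epsilon$. Hence an $\epsilon$-optimal parameter identifies $k$. An algorithm as in the theorem, with $Q$ queries, therefore finds $k$ with probability at least $0.6$.

Let $\mathbb P_k$ be the law of the transcript given $k$, and let $\mathbb P_0$ be its law when the last term of $A$ is absent. Let $\Pi_1$ and $\Pi_2$ project orthogonally onto the spans of the queried row and column strategies. Each has rank at most $Q$.

Since $P(\theta)$ is known, the queries are adaptive linear measurements of a Gaussian matrix. The projection of $e_ke_k^\top$ onto the span of these measurements has squared norm

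$$1-(1-\|\Pi_1e_k\|_2^2)(1-\|\Pi_2e_k\|_2^2)\ \le\ \|\Pi_1e_k\|_2^2+\|\Pi_2e_k\|_2^2.$$

Orthonormalize the measurements in order and apply the chain rule for relative entropy. This gives

$$\frac1n\sum_k\mathrm{KL}(\mathbb P_0\|\mathbb P_k)\le\frac{(4\epsilon)^2}{2\varsigma^2}\cdot\frac{2Q}n=O\Big(\frac{Q\log n}n\Big).$$

By Pinsker's inequality, the probability of finding $k$ is at most $1/n+O(\sqrt{Q\log n/n})$. Therefore $Q=\Omega(n/\log n)$. ∎
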